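\documentclass[preprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Sharp inequalities between nested sampling error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nested sampling (NS) reports a log-evidence with an error bar taken from Skilling's information formula, from Keeton's moments, or from simulated volumes. Fowlie et al.\ showed that the two formulae agree with each other, and with the scatter between runs, at leading order when the number of live points $M$ is large and the error is small. We prove inequalities that hold for every $M$ and for errors of any size. First, in every run, the simulated variance of $\ln Z$ is at most the log-normal form of Keeton's estimate and exceeds Skilling's by at most $(\ln2-\frac12)/M$, once both are normalized to be exact for a top-hat likelihood. Second, the variance between runs is at most $1+2/M$ times the mean simulated variance. Examples show that these constants are optimal. We also prove converse bounds whose remainders depend on the width of the posterior in log-volume, but not on its depth.
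\end{abstract}

\maketitle

\section{Introduction}

Bayesian model comparison requires the evidence $\int L(\Theta)\pi(\Theta)\diff\Theta$, the average of a likelihood over a prior. Nested sampling (NS; \cite{skilling}) computes it as $\int_0^1L(X)\diff X$, where $X$ is the prior volume inside a likelihood contour. The algorithm repeatedly discards the worst of $M$ live points and draws a better one from the prior. The discarded likelihoods $0\le L_1\le\dots\le L_N$ are observed. Their volumes are not, and are simulated as
\begin{equation}
X_0=1,\qquad X_k=t_1\cdots t_k,\qquad t_k=e^{-E_k/M},
\end{equation}
with independent unit exponentials $E_k$. We assign to the remaining volume any positive likelihood $L_{N+1}\ge L_N$, such as the mean over the live points \cite{keeton}, and set $L_k=L_{N+1}$ for $k>N$. With $L_0=0$, the simulated evidence is
\begin{equation}\label{eq:Z}
Z=\sum_{k\ge1}L_k(X_{k-1}-X_k)=\sum_{j=0}^Na_jX_j,\qquad a_j=L_{j+1}-L_j\ge0 .
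\end{equation}
Throughout, $\av{\cdot}$, $\var$ and $\cov$ refer to this simulation at fixed $L_k$. We write
\begin{equation}
\bar t=\av t=\frac M{M+1}=e^{-\delta},\qquad b=\frac{\av{t^2}}{\av t^2}=1+\frac1{M(M+2)} .
\end{equation}

A run offers three estimates of the variance of $\ln Z$. One may simulate it, use Skilling's formula \cite{skilling} based on the Kullback-Leibler (KL) divergence, or use Keeton's closed form \cite{keeton} for $\sigma_Z^2=\var Z$:
\begin{equation}\label{eq:three}
\cU=\var\ln Z,\qquad \cS=\frac{\hat D}{M^2\delta},\qquad \cK=\frac{\ln\big(1+\sigma_Z^2/\av Z^2\big)}{M^2\ln b}.
\end{equation}
Here $\hat D=\sum_kP_k\ln(L_k/\av Z)$ is the KL divergence computed from the posterior weights $P_k=L_k\bar t^{\,k}/(M\av Z)$. The numerator of $\cK$ is the usual log-normal conversion of Keeton's moments \cite{polychord}. The normalizations differ little from the customary ones, since $1\le1/(M\delta)\le1+1/(2M)$ and $1\le1/(M^2\ln b)\le(1+1/M)^2$.

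Keeton found numerically that the two formulae nearly coincide, and asked why. Fowlie et al.~\cite{fowlie} answered by an expansion for $M\gg1$ and $N\lesssim M^2$. If $\bar y$ and $\sigma_y$ are the posterior mean and standard deviation of $y=-\ln X$, both $M\cS$ and $M\cK$ have leading term $\bar y-1$. Their bounds on the next terms give
\begin{equation}\label{eq:old}
-\sigma_y\lesssim M(\cK-\cS)\lesssim\tfrac12+\ln\bar y .
\end{equation}
By linearizing $L(X)$, they also argued that the uncertainty in one run matches the scatter between runs. The neglected terms were not bounded, and the passage from $Z$ to $\ln Z$ needs a small error. In related work, Chopin and Robert~\cite{chopin} proved a central limit theorem for a fixed smooth likelihood as $M\to\infty$, and Walter~\cite{walter} found the exact variance between runs of an unbiased estimator of the evidence itself. Neither controls the error bar on $\ln Z$ at finite $M$, and a recent review \cite{martino} still presents Skilling's formula as an approximation.

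We replace both results of Ref.~\cite{fowlie} by exact inequalities. In Secs.~\ref{sec:info} and \ref{sec:moments} we bound $\cU$ by Skilling's and Keeton's formulae, respectively, for every run and every $M\ge1$, and we sharpen Eq.~\eqref{eq:old}. The bound $\cU\le\cK$ comes from a convexity property of all the positive moments of $Z$. In Sec.~\ref{sec:runs} we turn to repeated runs, and in Sec.~\ref{sec:examples} we show that the constants are optimal.

\section{Information-theoretic estimate}\label{sec:info}

The sensitivity of $\ln Z$ to the $k$th compression factor is
\begin{equation}\label{eq:G}
G_k=-M\frac{\partial\ln Z}{\partial E_k}=\frac1Z\sum_{j\ge k}a_jX_j\in[0,1].
\end{equation}
A unit exponential obeys the classical weighted Poincar\'e inequality $\var f(E)\le\av{Ef'(E)^2}$. Indeed, the kernel $C(x,x')=\cov(1_{E>x},1_{E>x'})$ is non-negative and its integral over $x'$ is $xe^{-x}$, so
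$\var f=\iint f'(x)f'(x')C\diff x\diff x'\le\int f'(x)^2xe^{-x}\diff x$.
The Efron-Stein inequality \cite{efron} bounds a variance by the sum of the mean conditional variances in each independent variable. Hence
\begin{equation}\label{eq:UV}
M\cU\le\av V,\qquad V=\sum_k\frac{E_k}M\,G_k^2 .
\end{equation}

To interpret $V$, fix the simulated volumes and take the step likelihood equal to $L_k$ on $X_k<X\le X_{k-1}$. Its evidence is $Z$. We call its KL divergence $D$, so that $\hat D$ is the value of $D$ when every $t_k=\bar t$. A hat will always denote this substitution. Let
\begin{equation}
p(y)=\frac{e^{-y}L(e^{-y})}Z,\qquad T(y)=\int_y^\infty p(y')\diff y',\qquad h=\frac pT .
\end{equation}
Step $k$ has length $E_k/M$ in $y$, and summation by parts shows that $T-p=G_k$ on it. In particular $0\le h\le1$. Moreover $D=\int p\,(y+\ln p)\diff y$, where $\int py\diff y=\int T\diff y$ and $\int p\ln T\diff y=-1$. Thus
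\begin{equation}\label{eq:VD}
V=\int_0^\infty T^2(1-h)^2\diff y,\qquad D=\int_0^\infty T\chi(h)\diff y,\qquad\chi(h)=1-h+h\ln h .
\end{equation}
At fixed $T<1$, the function $[T(1-h)^2-\chi(h)]/h$ has derivative $(1-h)(1-T-Th)/h^2$. Its maximum over $0<h\le1$ is therefore zero if $T\le\frac12$, and $2-4T+\ln[T/(1-T)]$ otherwise. Points with $h=0$ contribute $T^2-T\le0$ to $V-D$. Since $Th\diff y=-\mathrm dT$,
\begin{equation}\label{eq:gap}
V-D\le\int_{1/2}^1\Big(2-4T+\ln\frac T{1-T}\Big)\diff T=\ln2-\frac12 .
\end{equation}
It remains to pass from the simulated divergence to the reported one. In Appendix~\ref{app:D} we prove that $\av D\le\hat D/(M\delta)$. Together with Eqs.~\eqref{eq:UV} and \eqref{eq:gap}, this gives our first result.

\begin{theorem}\label{th:S}
For every $M\ge1$ and every run,
\begin{equation}
\boxed{\cU\le\cS+\frac{\ln2-\frac12}M.}
\end{equation}
\end{theorem}

\section{Moment-based estimate}\label{sec:moments}

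Let $w_k=t_k/\bar t$ and $W_j=w_1\cdots w_j$, which have mean one. The weights $\mu_j=a_j\bar t^{\,j}/\av Z$ sum to one, and $Z/\av Z=\sum_j\mu_jW_j$. We write $J,J',\dots$ for independent draws from $\mu$, and $\EE_\mu$ for an average over them. As $\av{W_iW_j}=b^{\min(i,j)}$, Keeton's formula is exactly
\begin{equation}\label{eq:K}
M^2\cK=\frac{\ln\EE_\mu\,b^{\min(J,J')}}{\ln b}\ \ge\ \bar n,\qquad\text{where}\quad \bar n=\EE_\mu\min(J,J')=\sum_{k\ge1}\hat G_k^2 .
\end{equation}
The inequality is Jensen's, and we used $\hat G_k=\sum_{j\ge k}\mu_j$. The posterior weights are
\begin{equation}\label{eq:geom}
P_k=\sum_{j<k}\mu_j\,(1-\bar t\,)\,\bar t^{\,k-j-1},
\end{equation}
so a posterior index is $J$ plus an independent geometric variable of mean $M+1$. From now on $\bar y$ and $\sigma_y$ denote the mean and standard deviation of $k/M$ under $P_k$.

To relate $\cK$ to $\cU$, we compare all moments of $Z$ with those of a single compression factor. Define
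\begin{equation}
\psi(\lambda)=\frac1\lambda\ln\av{Z^\lambda},\qquad\tau(\lambda)=\frac1\lambda\ln\av{t^\lambda}=-\frac1\lambda\ln\Big(1+\frac\lambda M\Big),
\end{equation}
extended continuously to $\lambda=0$. The function $\tau$ is strictly increasing. Now $\ln Z$ is convex in $(E_1,\dots,E_N)$, being the logarithm of a sum of exponentials of linear forms, and by Eq.~\eqref{eq:G} its partial derivatives lie in $[-1/M,0]$. We show in Appendix~\ref{app:convex} that these two properties make $\psi$ a convex function of $\tau$.

The slope of that function at $\lambda=0$ is $M^2\cU$, since $\psi'(0)=\cU/2$ and $\tau'(0)=1/(2M^2)$. By convexity it is at most the slope of the chord from $\lambda=0$ to $1$. That in turn is at most the slope of the chord from $\lambda=1$ to $2$, which is $M^2\cK$.

\begin{theorem}\label{th:K}
For every $M\ge1$ and every run, $\psi(\lambda)$ is a convex function of $\tau(\lambda)$ on $\lambda\ge0$. In particular,
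\begin{equation}\label{eq:UK}
\boxed{\cU\le\frac{\ln\av Z-\av{\ln Z}}{M^2(1/M-\delta)}\le\cK.}
\end{equation}
\end{theorem}

The log-normal conversion therefore cannot understate the simulated variance, however far $Z$ is from log-normal. The proof also covers a varying number of live points, $t_k=e^{-E_k/M_k}$, if $\tau$, $\delta$, $b$ and the normalizations are computed with $M=\min_kM_k$.

Returning to constant $M$, concavity gives $\ln(Z/\av Z)\ge\sum_j\mu_j\ln W_j$. The middle term of Eq.~\eqref{eq:UK} is thus at most $\EE_\mu J/M^2$, and Eq.~\eqref{eq:geom} yields
\begin{equation}
M\cU\le\bar y-1-\frac1M .
\end{equation}
So the leading term found in Ref.~\cite{fowlie} is always an upper bound.

We now ask how tight these bounds are. Since $\chi(h)\le1-h$, Eq.~\eqref{eq:VD} gives $\hat D\le\delta\sum_k\hat G_k=\delta\,\EE_\mu J$. By Eq.~\eqref{eq:K},
\begin{equation}\label{eq:SK}
M^2(\cS-\cK)\le\EE_\mu J-\bar n=\tfrac12\EE_\mu|J-J'|\le M\sigma_y/\sqrt3 .
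\end{equation}
For the last step, write $\frac12\EE_\mu|J-J'|=\int_0^1(2x-1)[q(x)-\EE_\mu J]\diff x$, with $q$ the quantile function of $J$, and use Cauchy-Schwarz and Eq.~\eqref{eq:geom}. For the other comparisons, call $\omega\ge1$ a width of the run if
\begin{equation}\label{eq:width}
\sum_{k,k'}P_kP_{k'}\,e^{|k-k'|/(M\omega)}\le2 .
\end{equation}
This condition involves only differences of depths. In Appendix~\ref{app:rem} we prove that for $M\ge4\omega$,
\begin{equation}\label{eq:rem}
M^2\cK\le\bar n+4\omega^2,\qquad M^2\cU\ge\bar n-4\omega^2 .
\end{equation}
Combining these with Eq.~\eqref{eq:SK} and Theorems~\ref{th:S} and \ref{th:K} proves the following.

\begin{theorem}\label{th:agree}
If a run has width $\omega\le M/4$, then
\begin{equation}
\boxed{0\le\cK-\cU\le\frac{8\omega^2}{M^2},\qquad-\frac{\sigma_y}{\sqrt3}\le M(\cK-\cS)\le\ln2-\frac12+\frac{8\omega^2}M.}
\end{equation}
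Both lower bounds hold without the condition on the width.
\end{theorem}

Unlike Eq.~\eqref{eq:old}, this neglects no terms, does not grow with $\bar y$, and places no restriction on $N/M^2$.

\section{Frequentist scatter}\label{sec:runs}

So far the $L_k$ were arbitrary. We now let them vary between runs, assuming exact sampling from the constrained prior with ties broken at random. Then $L_k=L(e^{-y_k})$, where $\eta=\{y_1<y_2<\cdots\}$ is a Poisson process of rate $M$ \cite{guyader,walter}. We write $\EE$ and $\VV$ for the mean and variance over runs.

Suppose that $L\le L_{\max}$ and that the true evidence is positive. We either continue the run indefinitely, $N=\infty$, or fix $N$ and take $L_{N+1}=L_{\max}$. In both cases
\begin{equation}\label{eq:levels}
Z=\int_0^{L_{\max}}X_{\min(n(l),N)}\diff l,\qquad n(l)=\#\{k:L(e^{-y_k})\le l\},
\end{equation}
with $X_\infty=0$. For small $l>0$ the count $n(l)$ is Poisson and $lX_{n(l)}\le Z\le L_{\max}$. Hence $Z$, $\ln Z$ and $\ln\av Z$ are square integrable. Theorems~\ref{th:S} and \ref{th:K} extend to $N=\infty$ by truncating the last sum in Eq.~\eqref{eq:Z} and using dominated convergence.

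The Poincar\'e inequality for Poisson processes and the Mecke equation \cite[Theorems 18.7 and 4.1]{last} together state that, for square-integrable $f(\eta)$,
\begin{equation}\label{eq:poisson}
\VV f\le\EE\sum_k\big[f(\eta\setminus\{y_k\})-f(\eta)\big]^2 .
\end{equation}
We apply this to $f=\av{\phi(Z)}$, with $\phi$ non-decreasing and concave. Deleting $y_k$ can only lower $n(l)$, so it cannot lower $f$, and it has no effect if $k>N$. If $k\le N$, we may simulate the shortened run using the factors $(t_j)_{j\ne k}$. By Eq.~\eqref{eq:levels}, the result is at most the original $Z$ with $t_k$ set to one. Therefore
\begin{equation}\label{eq:delete}
0\le f(\eta\setminus\{y_k\})-f(\eta)\le f_k(1)-\av{f_k(t_k)},
\end{equation}
where $f_k(t_k)$ is the average of $\phi(Z)$ over all factors except $t_k$. Since $Z$ is affine and non-decreasing in $t_k$, the function $f_k$ is non-decreasing and concave. Appendix~\ref{app:concave} then gives
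\begin{equation}\label{eq:concave}
\big[f_k(1)-\av{f_k(t_k)}\big]^2\le\Big(1+\frac2M\Big)\var f_k(t_k).
\end{equation}
Finally, the centred $f_k(t_k)$ are projections of the centred $\phi(Z)$ on orthogonal subspaces, so $\sum_k\var f_k(t_k)\le\var\phi(Z)$. We have proved:

\begin{theorem}\label{th:runs}
Let $M\ge1$, and let $\phi$ be non-decreasing and concave on $(0,\infty)$ with $\EE\av{\phi(Z)^2}<\infty$. In the setting above,
\begin{equation}
\boxed{\VV\av{\phi(Z)}\le\Big(1+\frac2M\Big)\,\EE\var\phi(Z).}
\end{equation}
In particular, $\VV\av Z\le(1+2/M)\,\EE\,\sigma_Z^2$, and
\begin{equation}\label{eq:chain}
\frac M{M+2}\,\VV\av{\ln Z}\le\EE\,\cU\le\EE\min\Big\{\cK,\ \cS+\frac{\ln2-\frac12}M\Big\}.
\end{equation}
\end{theorem}

No smoothness of $L$ was used. The same deletion argument applies to the estimate $\ln\av Z$, which uses the fixed volumes $\bar t^{\,k}$. Setting $t_k=1$ multiplies $\av Z$ by $1+\hat G_k/M$, so Eqs.~\eqref{eq:poisson} and \eqref{eq:K} give
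\begin{equation}
\VV\ln\av Z\le\EE\,\bar n/M^2\le\EE\,\cK .
\end{equation}

There is again a converse that does not depend on depth. Let $N=\infty$, and suppose that two independent draws from the true posterior give $e^{|y-y'|/\Omega}$ a mean of at most $2$, where $1\le\Omega\le M/8$. We show in Appendix~\ref{app:nonlinear} that
\begin{equation}\label{eq:converse}
\Big|\sqrt{\VV\av{\ln Z}}-\sqrt{\EE\,\cU}\Big|\le\frac{32\,\Omega}M .
\end{equation}

\section{Examples and sharpness}\label{sec:examples}

We test the results on four toy problems that can be solved analytically.

\begin{enumerate}
\item \emph{A top-hat likelihood.} If the first $n$ likelihoods vanish and the rest equal one, then $Z=X_n$ and $\cU=\cS=\cK=n/M^2$. Thus Theorem~\ref{th:K} is an equality. Letting $n\to\infty$ shows that the coefficient of $\cS$ in Theorem~\ref{th:S} is optimal for every $M$.

\item \emph{A flat top with a power-law tail.} Take $L(X)=\min(1,e^{-2u}/X^2)$, $L_k=L(\bar t^{\,k})$ and $N\ge u/\delta$. At fixed $u$ we have $P_k=O(\bar t^{\,k}/M)$, so $\omega$ may be chosen independently of $M$. By Eqs.~\eqref{eq:UK} and \eqref{eq:rem}, $M\cU-\bar n/M\to0$ as $M\to\infty$. Since $\hat V=\bar n\delta$, where $\hat V$ is the first integral in Eq.~\eqref{eq:VD} at $t_k=\bar t$, the difference $M(\cU-\cS)$ tends to $V-D$ evaluated for $p(y)\propto e^{-|y-u|}$ on $y>0$. For large $u$, direct integration gives $V=u-\frac32+o(1)$ and $D=u-1-\ln2+o(1)$. No constant below $\ln2-\frac12$ can therefore serve for all $M$ in Theorem~\ref{th:S}.

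\item \emph{A small early step.} Let $L=L_{\max}=1+\epsilon$ on $X<e^{-u}$ and $L=1$ elsewhere, with $N\ge1$. Then $Z=1+\epsilon X_{\min(n,N)}$, where $n$ is Poisson with mean $Mu$. As $u\to0$, only $n=0$ and $n=1$ contribute at first order, and
\begin{equation}
\frac{\VV\av Z}{\EE\,\sigma_Z^2}\to\frac{(1-\bar t\,)^2}{\var t}=1+\frac2M .
\end{equation}
Taking $\epsilon\to0$ first gives the same limit for $\ln Z$. The factor in Theorem~\ref{th:runs} is thus optimal for every $M$, for both $Z$ and $\ln Z$.

\item \emph{Two distant phases.} Let $a_0=1$, $a_n=\bar t^{\,-n}$ and all other $a_j=0$, so that $Z=1+W_n$. As $n\to\infty$, we find $\cK\sim n/M^2$ and $\cS\sim n/(2M^2)$. Yet $\cU\to0$, because $\ln^2(1+x)\le16\sqrt x$ and $\av{\sqrt{W_n}}=\av{\sqrt w}^n\to0$. Both formulae can overstate the uncertainty without limit, so the first upper bound in Theorem~\ref{th:agree} must depend on the width.
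\end{enumerate}

\section{Summary}

The approximate agreements found in Ref.~\cite{fowlie} come from an exact ordering, Eq.~\eqref{eq:chain}. Up to sharp explicit corrections, the scatter between runs is bounded by the simulated uncertainty, and in each run that uncertainty is bounded by both analytic formulae. The ordering holds for any number of live points and for errors of any size. When the posterior spans a range of log-volume that is small compared with $M$, the log-normal form of Keeton's formula gives the simulated variance to $O(\omega^2/M^2)$, however deep the posterior lies. These results concern the spread of the estimates and do not bound their bias. The bounds for a single run hold for any ordered sequence of likelihoods, whereas those for repeated runs assume exact constrained sampling.

\appendix

\section{Bound on the averaged divergence}\label{app:D}

We prove $\av D\le\hat D/(M\delta)$ by randomizing one factor at a time. Let $D_k$ be the value of $D$ at $(t_1,\dots,t_k,\bar t,\bar t,\dots)$, so that $D_0=\hat D$ and $D_N=D$.

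First consider $\gamma(\rho)=-\av{\ln(1-\rho+\rho w)}$ on $[0,1]$. It is continuous, with $\gamma(0)=\gamma'(0)=0$ and $\gamma(1)=1/M-\delta$. Its fourth derivative is non-negative on $[0,1)$. Also $\gamma'''(0)=-2\av{(w-1)^3}\ge0$, because the third central moment of $t$ is $-2M(M-1)/[(M+1)^3(M+2)(M+3)]$. Hence $\gamma'$ is convex, which gives $2\gamma\le\rho\gamma'$. This means that $\gamma/\rho^2$ is non-decreasing, so
\begin{equation}\label{eq:gamma}
\rho\gamma'(\rho)\ge2\gamma(\rho)\ge0,\qquad\gamma(\rho)\le\rho^2\gamma(1).
\end{equation}

Fix $t_1,\dots,t_{k-1}$. Let $T_k$ and $h_k$ be the values of $T$ and $h$ at the start of step $k$ when all other factors equal $\bar t$. Then $h_k$ is $L_k$ divided by the mean likelihood on $X<X_{k-1}$, and does not depend on $t_1,\dots,t_{k-1}$. We claim that the average over $t_k$ satisfies
\begin{equation}\label{eq:step}
\av{D_k-D_{k-1}}_{t_k}\le\gamma(1)\,T_k\,\chi(h_k).
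\end{equation}
As functions of $w_k$, we have $\int L\diff X=A+Bw_k$ and $\int L\ln L\diff X=A'+B'w_k$, where $A$ and $A'$ are the same integrals for $\min(L,L_k)$. Put $\rho=B/(A+B)$. This is $G_k$ at $w_k=1$, so $\rho=T_k(1-h_k)$.

If $B=0$, the increment vanishes. If $A=0$, then $h_k=0$, $T_k=1$, and the increment is $-\ln w_k$. Equation~\eqref{eq:step} holds in both cases. Otherwise, with $c=B'/B-A'/A$,
\begin{equation}
D_k-D_{k-1}=c\,\frac{\rho(1-\rho)(w_k-1)}{1-\rho+\rho w_k}-\ln(1-\rho+\rho w_k),
\end{equation}
whose mean is $\gamma(\rho)-c\rho(1-\rho)\gamma'(\rho)$. Let $m$ be the mean likelihood on $X<X_k$. Jensen's inequality gives $B'/B\ge(m\ln m-L_k\ln L_k)/(m-L_k)$, and clearly $A'/A\le\ln L_k$. Hence
\begin{equation}
c\ge\frac{\ln(m/L_k)}{1-L_k/m}\ge\frac{\ln(1/h_k)}{1-h_k},
\end{equation}
since $L_k/m\le h_k$ and $\ln(1/h)/(1-h)$ is decreasing. Using Eq.~\eqref{eq:gamma}, $1-\rho\ge h_k$ and $T_k\le1$, the mean increment is at most
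\begin{equation}
\gamma(\rho)\,[1-2c(1-\rho)]\le\gamma(1)\,T_k\max\big\{0,\ (1-h_k)^2-2h_k(1-h_k)\ln(1/h_k)\big\}.
\end{equation}
The maximum is at most $\chi(h_k)$. Indeed $\chi\ge0$, and $\ln(1/h)\le(1-h)/h$ gives
\begin{equation}
\chi(h)-(1-h)^2+2h(1-h)\ln(1/h)=h\,[1-h-(2h-1)\ln(1/h)]\ge0 .
\end{equation}
This proves Eq.~\eqref{eq:step}.

Next, convexity of $1/x$ gives
\begin{equation}
T_k=\frac{\hat T_kW_{k-1}}{\sum_j\mu_jW_{\min(j,k-1)}}\le\hat T_k\sum_j\mu_j\frac{W_{k-1}}{W_{\min(j,k-1)}},
\end{equation}
so $\av{T_k}\le\hat T_k$. Within step $k$, the integrand $T\chi(h)=G_k-p\ln(1+G_k/p)$ of $D$ is non-decreasing in $y$, because $p$ is non-increasing there. Thus $\delta\sum_k\hat T_k\chi(h_k)\le\hat D$. Summing Eq.~\eqref{eq:step} over $k$, we obtain
\begin{equation}
\boxed{\av D\le\hat D+\frac{\gamma(1)}\delta\hat D=\frac{\hat D}{M\delta}.}
\end{equation}

\section{Convexity of the moments}\label{app:convex}

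Let $F$ be a smooth convex function on $[0,\infty)^N$ with partial derivatives in $[-1/M,0]$, and let $\psi(\lambda)=\lambda^{-1}\ln\av{e^{\lambda F(E)}}$. For a convex function of Gaussian variables, Chen~\cite{chen} proved that the analogous quantity is convex in $\lambda$. We borrow from that work the idea of comparing controls in a variational formula. For exponential variables we use triangular changes of variable, as in Talagrand's transport inequalities \cite{talagrand}.

Fix $0<\lambda_1<\lambda_0<\lambda_2$, and choose positive weights with $\theta_1+\theta_2=1$ and $\tau(\lambda_0)=\sum_i\theta_i\tau(\lambda_i)$. Sums over $i$ run over $1,2$. We must show that $\psi(\lambda_0)\le\sum_i\theta_i\psi(\lambda_i)$. The case $\lambda_1=0$ follows by continuity.

\subsection{Linear functions}

For $F=-sE_1$ with $0<s\le1/M$, we have $\psi_s(\lambda)=-\lambda^{-1}\ln(1+\lambda s)$, and $\tau=\psi_{1/M}$. The derivative is $\psi_s'(\lambda)=r(\lambda s)/\lambda^2$, where $r(x)=\ln(1+x)-x/(1+x)>0$. The ratio
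\begin{equation}
\frac{r(x)}{xr'(x)}=\int_0^1z\Big(\frac{1+x}{1+zx}\Big)^2\diff z
\end{equation}
increases with $x$, so $\mathrm d\ln r/\mathrm d\ln x$ decreases. It follows that $\psi_s'/\tau'=r(\lambda s)/r(\lambda/M)$ is non-decreasing in $\lambda$. Hence, including the trivial case $s=0$,
\begin{equation}\label{eq:linear}
\psi_s(\lambda_0)\le\sum_i\theta_i\psi_s(\lambda_i),\qquad0\le s\le1/M .
\end{equation}

Define the cost $C(v)=v-1-\ln v$. Then $\psi_s(\lambda)=\max_{v>0}[-sv-C(v)/\lambda]$, and the maximum is attained at $v=1/(1+\lambda s)$. Put
\begin{equation}\label{eq:split}
v^{(i)}=\frac1{1+\lambda_is},\qquad\tilde v=\sum_i\theta_iv^{(i)} .
\end{equation}
As $s$ increases from zero, $\tilde v$ decreases strictly from one. Given $v\in(0,1]$, choose $s\in[0,1/M]$ so that $\tilde v=v$ if this is possible, and take $s=1/M$ otherwise. This choice is continuous in $v$. In both cases $\tilde v\ge v$ and $s(\tilde v-v)=(\tilde v-v)/M$. Inserting $\psi_s(\lambda_0)\ge-sv-C(v)/\lambda_0$ in Eq.~\eqref{eq:linear}, we find
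\begin{equation}\label{eq:cost}
\frac{\tilde v-v}M-\frac{C(v)}{\lambda_0}\le-\sum_i\theta_i\frac{C(v^{(i)})}{\lambda_i}.
\end{equation}

\subsection{A variational formula}

A control is a family of continuous functions $v_k(x_1,\dots,x_k)\in(0,1]$, $k\le N$, bounded away from zero. It defines random variables
\begin{equation}
Y_k=\int_0^{E_k}v_k(E_1,\dots,E_{k-1},x)\diff x .
\end{equation}
Abbreviate $v_k(E_1,\dots,E_k)$ to $v_k$. Fubini's theorem gives $\av{Y_k}=\av{v_k}$. The map $E\mapsto Y$ is a triangular bijection of $[0,\infty)^N$. The density of $Y$ relative to the law of $E$, evaluated at $Y$, is $\prod_ke^{Y_k-E_k}/v_k$. The KL divergence between the two laws is therefore $\sum_k\av{C(v_k)}$, and Gibbs' inequality gives, for $\lambda>0$,
\begin{equation}\label{eq:gibbs}
\psi(\lambda)\ge\av{F(Y)}-\frac1\lambda\sum_k\av{C(v_k)} .
\end{equation}

Equality holds if $Y$ has density proportional to $e^{\lambda F(x)-\sum_kx_k}$, and some control achieves this. Under that density, the $k$th coordinate given the earlier ones has density proportional to $e^{-x}g(x)$, where $e^{-\lambda z/M}\le g(x+z)/g(x)\le1$ for $z\ge0$. Its hazard rate $H_k$ is continuous and obeys
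\begin{equation}
\frac1{H_k(x)}=\int_0^\infty e^{-z}\frac{g(x+z)}{g(x)}\diff z\in\Big[\frac1{1+\lambda/M},\,1\Big].
\end{equation}
Solving $\int_0^{Y_k}H_k(x)\diff x=E_k$ for $k=1,\dots,N$ in turn produces the required law, with control $v_k=1/H_k(Y_k)$.

\subsection{Convex functions}

Take the control $v$ that gives equality in Eq.~\eqref{eq:gibbs} at $\lambda_0$. Applying the construction \eqref{eq:split} to each value of each $v_k$ gives two controls $v^{(i)}$, with associated variables $Y^{(i)}$. Their average $\tilde Y=\sum_i\theta_iY^{(i)}$ satisfies $\tilde Y_k\ge Y_k$ and $\langle\tilde Y_k-Y_k\rangle=\av{\tilde v_k-v_k}$. The derivative bound and the convexity of $F$ give
\begin{equation}
F(Y)\le F(\tilde Y)+\sum_k\frac{\tilde Y_k-Y_k}M\le\sum_i\theta_iF(Y^{(i)})+\sum_k\frac{\tilde Y_k-Y_k}M .
\end{equation}
We average, subtract $\sum_k\av{C(v_k)}/\lambda_0$, and use Eq.~\eqref{eq:cost} followed by Eq.~\eqref{eq:gibbs}:
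\begin{equation}
\boxed{\psi(\lambda_0)\le\sum_i\theta_i\Big\langle F(Y^{(i)})-\frac1{\lambda_i}\sum_kC(v_k^{(i)})\Big\rangle\le\sum_i\theta_i\psi(\lambda_i).}
\end{equation}

\section{Bounds on the remainders}\label{app:rem}

We prove Eq.~\eqref{eq:rem}. Let $d=|J-J'|$ and $\Delta=d/(M\omega)$. Equations~\eqref{eq:geom} and \eqref{eq:width}, with Jensen's inequality, give $\EE_\mu e^\Delta\le2$.

For the first bound, put $\xi=[\min(J,J')-\bar n]/(2M\omega)$, which has mean zero. As
$|\min(J,J')-\min(J'',J''')|\le|J-J''|+|J'-J'''|$,
convexity gives $\EE_\mu e^{|\xi|}\le2$. Let $\epsilon=2M\omega\ln b$, which is at most one since $\ln b\le1/M^2$. The exponential series shows that $e^{\epsilon\xi}\le1+\epsilon\xi+\epsilon^2(e^{|\xi|}-1)$. By Eq.~\eqref{eq:K},
\begin{equation}
M^2\cK-\bar n=\frac{\ln\EE_\mu e^{\epsilon\xi}}{\ln b}\le\frac{\epsilon^2}{\ln b}\le4\omega^2 .
\end{equation}

For the second bound, let $c_k=-M\cov(\ln Z,E_k)$. Integration by parts gives $c_k=\av{E_kG_k}$. The variables $E_k-1$ are orthonormal, so
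\begin{equation}\label{eq:bessel}
M^2\cU\ge\sum_kc_k^2\ge\bar n-2\sum_k\hat G_k(\hat G_k-c_k).
\end{equation}
We have $1-G_k=\sum_{j<k}\mu_jW_j/\sum_i\mu_iW_i$. Convexity of $1/x$ therefore gives
\begin{equation}
1-c_k\le\sum_{j<k}\sum_i\mu_j\mu_i\av{E_kW_j/W_i}.
\end{equation}
Let $\beta=\av{1/w}=M^2/(M^2-1)$ and $x_+=\max(0,x)$. The last average equals $\beta^{(i-j)_+}$ if $i<k$, and $\beta^{i-j}M/(M-1)$ if $i\ge k$. Hence
\begin{equation}
\hat G_k-c_k\le\EE_\mu\Big[1_{J<k}\big(\beta^{(J'-J)_+}-1\big)+\frac{1_{J<k\le J'}\,\beta^{J'-J}}{M-1}\Big].
\end{equation}
Multiply by $\hat G_k$ and sum over $k$, using $\hat G_k=\EE_\mu1_{J''\ge k}$ in the first term and $\hat G_k\le1$ in the second. The first term becomes $\EE_\mu[(J''-J)_+(\beta^{(J'-J)_+}-1)]$. Replacing $J''$ by $J'$ cannot decrease it, since at fixed $J$ two non-decreasing functions of $J'$ have non-negative covariance. By the symmetry of $J$ and $J'$,
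\begin{equation}
2\sum_k\hat G_k(\hat G_k-c_k)\le\EE_\mu\Big[d(\beta^d-1)+\frac{d\beta^d}{M-1}\Big]\le M\omega\,\EE_\mu\Big[\epsilon'\Delta^2e^{\epsilon'\Delta}+\frac{\Delta e^{\epsilon'\Delta}}{M-1}\Big].
\end{equation}
Here $\epsilon'=M\omega\ln\beta\le16\omega/(15M)<\frac13$, because $M\ge4\omega\ge4$. Comparing power series shows that $x^2e^{x/3}\le2(e^x-1)$ and $xe^{x/3}\le e^x-1$ for $x\ge0$. The right-hand side is thus at most $\frac{32}{15}\omega^2+\frac43\omega\le4\omega^2$. With Eq.~\eqref{eq:bessel}, this proves the second bound.

\section{Variance of a concave function}\label{app:concave}

Let $t$ have distribution function $s^M$ on $(0,1]$, and let $f$ be non-decreasing and concave there, with $f(t)$ square integrable. Writing $f(t)=f(1)-\int_t^1f'(s)\diff s$, we obtain
\begin{equation}
f(1)-\av f=\int_0^1f'(s)s^M\diff s,\qquad\cov(f,t)=\frac M{M+1}\int_0^1f'(s)(1-s)s^M\diff s .
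\end{equation}
Both $f'(s)$ and $1-s$ are non-increasing, so they have non-negative covariance under the density $(M+1)s^M$. Under that density $1-s$ has mean $1/(M+2)$. Therefore
\begin{equation}
\cov(f,t)\ge\frac M{(M+1)(M+2)}\big[f(1)-\av f\big]\ge0 .
\end{equation}
Since $\var t=M/[(M+1)^2(M+2)]$, Cauchy-Schwarz yields Eq.~\eqref{eq:concave}:
\begin{equation}
\boxed{\var f\ge\frac{\cov(f,t)^2}{\var t}\ge\frac M{M+2}\big[f(1)-\av f\big]^2.}
\end{equation}

\section{Bound on the nonlinear part of $\ln Z$}\label{app:nonlinear}

We prove Eq.~\eqref{eq:converse}. Let $Z_0$ be the true evidence. Take $\ell(y)=L(e^{-y})$ to be right-continuous, and zero for $y<0$. Then $\nu(\mathrm du)=e^{-u}\diff\ell(u)/Z_0$ is a probability measure. Adding an independent unit exponential to a draw from $\nu$ gives the true posterior density $e^{-y}\ell(y)/Z_0$. By Jensen's inequality,
\begin{equation}\label{eq:nu}
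\iint e^{|u-u'|/\Omega}\,\nu(\mathrm du)\,\nu(\mathrm du')\le2 .
\end{equation}

Define $I(f)=\int_0^\infty f\diff y-M^{-1}\sum_kf(y_k)E_k$. Writing each $L_k$ as an integral of $\mathrm d\ell$ gives $Z/Z_0=\int e^{I(1_{(0,u)})}\nu(\mathrm du)$. With $g(y)=\nu((y,\infty))$ and $\zeta_u=I(1_{(0,u)}-g)$,
\begin{equation}
\ln(Z/Z_0)=I(g)+R,\qquad R=\ln\int e^{\zeta_u}\,\nu(\mathrm du).
\end{equation}
For the linear part, the two variances agree exactly: $\VV\av{I(g)}=\EE\var I(g)=M^{-1}\int g^2\diff y$.

Since $\int\zeta_u\,\nu(\mathrm du)=0$, we have
$0\le R\le\int(e^{\zeta_u}-1-\zeta_u)\,\nu(\mathrm du)\le2\int(\cosh\zeta_u-1)\,\nu(\mathrm du)$.
Set $\kappa=\sqrt{M/(8\Omega)}\ge1$. The inequalities $\cosh x-1\le(\cosh\kappa x-1)/\kappa^2$ and $(\cosh x-1)^2\le\frac12\cosh2x$ give
\begin{equation}
R^2\le\frac2{\kappa^4}\int\cosh(2\kappa\zeta_u)\,\nu(\mathrm du).
\end{equation}
The exponential formula for a Poisson process gives $\EE\av{e^{I(f)}}=\exp\int f^2/(M+f)\diff y$ for integrable $f$ with $|f|\le M/2$. We apply it to $f=\pm2\kappa(1_{(0,u)}-g)$, noting that $2\kappa\le M/2$ and
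\begin{equation}
\int(1_{(0,u)}-g)^2\diff y\le\int|1_{(0,u)}-g|\diff y=\int|u-u'|\,\nu(\mathrm du').
\end{equation}
By Jensen's inequality, $\EE\av{\cosh2\kappa\zeta_u}\le\int e^{|u-u'|/\Omega}\,\nu(\mathrm du')$. Equation~\eqref{eq:nu} then gives
\begin{equation}
\boxed{\EE\av{R^2}\le\frac4{\kappa^4}=\Big(\frac{16\,\Omega}M\Big)^2.}
\end{equation}
Both $\sqrt{\VV\av{\,\cdot\,}}$ and $\sqrt{\EE\var(\cdot)}$ are seminorms bounded by the joint $L^2$ norm. They agree on $I(g)$, and adding $R$ changes each by at most $16\,\Omega/M$. This proves Eq.~\eqref{eq:converse}.

\end{document}
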